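# Undecidable Arbitrage: Constant Function Market Makers with Reinvested Fees

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant function market makers (CFMMs) are popular in part because the best single trade against one solves a convex problem. An arbitrageur, however, may trade many times, and each fee left in the reserves changes the terms of the next trade. We study this problem for one CFMM with a proportional input fee, fixed reference prices, divisible coins, multi-coin trades, and no other costs. For every rational fee strictly between zero and one, we construct an eight-coin CFMM for which it is undecidable, given the reserves, whether any sequence of trades is profitable. Its trading function is concave, homogeneous, strictly increasing, and piecewise linear. We also determine, up to an absolute constant, how well the optimal profit can be efficiently approximated when the number of coins is part of the input. For concave nondecreasing trading functions, a single trade comes within the fee rate times the value of the reserves. Achieving a sufficiently small constant fraction of this error is NP-hard.

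## 1 Introduction

A decentralized exchange learns the prices of its assets from arbitrageurs. When its prices are far enough from those of a reference market, someone can profit by trading with both, which moves the prices together. For this to work, profitable trades must be easy to find.

**Convexity and path deficiency.** Angeris and Chitra [1] argue in two steps that this is so for CFMMs. First, the feasible trades form a convex set, so the best single trade can be computed. Second, if the CFMM is *path deficient*, meaning that trading never makes new reserves reachable, no sequence of trades beats the best single one. They state [1, §2.3.1] that every strictly increasing, quasiconcave trading function with a proportional fee gives a path deficient CFMM.

This sufficient condition fails in general, as a three-coin example in §2.1 shows. One might expect the failure to be harmless, since each trade is still chosen from a convex set and the fee only ever adds to the reserves. We ask whether it is: *can an arbitrageur still tell if there is money to be made?*

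**Earlier work.** Splitting a swap is known to be costly in constant product markets [2, App. D], a fact recently formalized in [3]. The general convex theory with fees [4, 5] treats one trade at a time, while [6, 7] study which fees preserve path independence. Lee [8] relates the absence of arbitrage over arbitrary sequences to the existence of an increasing invariant. Our CFMMs have an invariant that increases in every coin, so no sequence takes coins from them without giving others back. Our question concerns profit at given reference prices.

The closest hardness result we know is due to Li et al. [9]. They show that, with any positive fee, it is NP-hard for a miner to optimally sequence a list of other users' orders under the greedy sequencing rule. Earlier, Chen et al. [10] showed that pricing is #P-hard in certain combinatorial prediction markets. Here there are no other users and no sequencing rule, and the best single trade is found by a linear program.

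**Summary.** In §2, we define the problem and show that, for concave nondecreasing trading functions, one trade misses at most the fee rate times the reserve value. In §3, we construct a fixed eight-coin CFMM for which the existence of an arbitrage is undecidable. That piecewise linear maps can simulate machines is well known [11, 12]. The new work is to make a concave CFMM iterate such a map, and to show that a trader cannot profit by faking the computation. In §4, we show that the bound of §2 is the best achievable in polynomial time, up to an absolute constant, unless P = NP. Both constructions use piecewise linear trading functions built for the purpose; we make no hardness claim about deployed pools.

## 2 Sequences of trades

We use the fee model of [1]. Vector inequalities are elementwise, and $a^+=\max\{a,0\}$.

**Trades.** A CFMM has reserves $R\in\mathbf R^n_+$, a trading function $\psi:\mathbf R^n_+\to\mathbf R$, and a fee rate $\delta=1-\gamma$, where $0<\gamma<1$. A trade tenders $\Delta\in\mathbf R^n_+$ and withdraws $\Lambda\in\mathbf R^n_+$. It is *feasible* if the *checked reserves*

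$$\tilde R=R+\gamma\Delta-\Lambda$$

satisfy $\tilde R\ge0$ and $\psi(\tilde R)\ge\psi(R)$. The fee stays in the pool, so the new reserves are

$$R'=R+\Delta-\Lambda=\tilde R+\delta\Delta .$$

The trades we exhibit in §3 and §4 have $\psi(\tilde R)=\psi(R)$, so both hardness results also hold if equality is required.

**Arbitrage.** Fix reference prices $c>0$. A finite sequence of feasible trades taking $R$ to $R^{\rm end}$ has *profit* $c^T(R-R^{\rm end})$, and is an *arbitrage* if this is positive. We write $\pi$ for the supremum of the profit over all such sequences, and $\pi_1$ for the supremum over single trades. Our examples all have $c=\mathbf 1$, so an arbitrage is simply a way of lowering the total number of coins in the pool. The *loss* of a trade is $\mathbf 1^T(R'-R)$.

**Polyhedral trading functions.** We call $\psi$ *polyhedral* if

$$\psi(R)=\min_{p\in P}\,p^TR,$$

where $P$ is a finite set of rational vectors with positive entries. Such a function is concave, homogeneous, and strictly increasing. A vector $p\in P$ is *active* at $R$ if $p^TR=\psi(R)$.

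### 2.1 When one trade cannot profit

For any vectors $c$ and $p$, we have

$$c^T(R'-R)=(c-\gamma p)^T\Delta+(p-c)^T\Lambda+p^T(\tilde R-R).\tag{1}$$

If $p$ is active at $R$ and the trade is feasible, then $p^TR\le\psi(\tilde R)$, so

$$c^T(R'-R)\ge(c-\gamma p)^T\Delta+(p-c)^T\Lambda+\big(p^T\tilde R-\psi(\tilde R)\big).\tag{2}$$

We say $p$ is *safe for $c$* if $\gamma p\le c\le p$. In this case, all three terms on the right of (2) are nonnegative, so no trade from $R$ lowers $c^TR$. This is the no-trade condition of [4], with its slack terms kept.

**Example.** Let $\gamma=1/2$, $P=\{(2,1,1),(1,1,3)\}$, and $R=(1,4,1)$. The first vector is active and safe for $\mathbf 1$, so no single trade is profitable.

Now exchange 2 units of coin 1 for 2 units of coin 2. This is feasible, since $\psi(2,2,1)=7=\psi(R)$, and leaves reserves $(3,2,1)$, where $\psi=8$. Then exchange 1 unit of coin 3 for $3/2$ units of coin 2, which is feasible since $\psi(3,1/2,3/2)=8$. The total profit is $1/2$, so this CFMM is not path deficient. The argument in [1, §2.3.1] correctly shows that $\psi$ increases with each trade, but this does not make the reachable sets nested.

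### 2.2 How much one trade can miss

*If $\psi$ is concave and nondecreasing, then*

$$\pi_1\le\pi\le\pi_1+\delta\,c^TR.\tag{3}$$

To see the upper bound, take any feasible sequence. No trade lowers $\psi$, so $\psi(R^{\rm end})\ge\psi(R)$. Set $\Delta=(R^{\rm end}-R)^+$ and $\Lambda=(R-R^{\rm end})^+\le R$. The single trade $(\Delta,\gamma\Lambda)$ has checked reserves $\delta R+\gamma R^{\rm end}$, so it is feasible by concavity. Its profit is that of the sequence, less $\delta c^T\Lambda\le\delta c^TR$.

## 3 Undecidability

**Main result.** *For every rational $\gamma\in(0,1)$, there is a polyhedral trading function on eight coins for which no algorithm can decide, given positive rational reserves, whether an arbitrage exists at the prices $c=\mathbf 1$.*

**Discussion.** The trading function, fee, and prices are all fixed; the input is only the eight reserve amounts. The CFMM is also very close to a constant sum market. With a fee of 0.3%, every exchange rate given by a vector of $P$ will be within 0.31% of one.

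Whether $m$ trades can make a profit is decided by $|P|^m$ linear programs, one for each choice of active vectors. It follows that no computable function of the reserves bounds the number of trades in the shortest arbitrage.

### 3.1 A map that computes

Let $\Sigma=\{v\in\mathbf R^3\mid\mathbf 1^Tv=1,\ v\ge\mathbf 1/4\}$. In §A.1, we construct the following objects, all with rational coefficients.

- A continuous, homogeneous, piecewise linear map $F:\mathbf R^3_+\to\mathbf R^3_+$, with finitely many pieces, such that $\mathbf 1^TF(v)=\mathbf 1^Tv$ and $F(\Sigma)\subseteq\Sigma$.
- A convex, homogeneous, piecewise linear function $\beta$ such that $\beta+F_k$ is convex on $\mathbf R^3_+$ for $k=1,2,3$.
- A vector $h$ and a computable sequence of points $\xi_N\in\Sigma$. These encode the inputs $N$ of a fixed machine whose halting problem is undecidable. If the machine halts on $N$, then $h^TF^t(\xi_N)>0$ for some $t\ge0$. Otherwise, $h^TF^t(\xi_N)\le-1$ for all $t\ge0$.

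Fix a rational $\lambda\in(0,\delta/4]$ small enough that $\lambda F$ is $\frac12$-Lipschitz in the $\ell_1$ norm. Each $\beta+\lambda F_k=(1-\lambda)\beta+\lambda(\beta+F_k)$ is also convex.

### 3.2 The trading function

Write the reserves as $R=(x_1,x_2,y_1,y_2)$, where $x_i\in\mathbf R_+$ and $y_i\in\mathbf R^3_+$, and let $Y_i=\mathbf 1^Ty_i$. We call $i\in\{1,2\}$ a *phase*, and $j$ always denotes the other one. With $\nu=(1+1/\gamma)/2$, define

$$
\begin{aligned}
\ell_i&=x_i/\gamma+Y_i+\nu(x_j+Y_j),\\
\sigma_i&=x_j-x_i+(1-\delta/\lambda-\gamma\lambda)Y_j,\\
G_i&=\max\Big\{0,\ -\sigma_i,\ \max_k\big(\lambda F(y_j)-y_i\big)_k-\lambda\sigma_i/6\Big\},\\
\rho_i&=\eta h^Ty_j+\lambda Y_i-Y_j,\\
H_i&=\beta(y_j)+\max\{G_i,\ \theta\rho_i\}.
\end{aligned}
$$

The rational constants $\eta,\theta\in(0,1]$ will be chosen later, independently of $N$. Each $H_i$ is the maximum of finitely many linear functions of $(x_1-x_2,y_1,y_2)$. Let the integer $K\ge1$ bound the absolute values of their coefficients, for all choices of $\eta$ and $\theta$. The trading function is

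$$\psi=\min\{\ell_1-\tau H_1,\ \ell_2-\tau H_2\},\qquad \tau=\frac{\delta\lambda}{8K}.\tag{4}$$

For input $N$, we write $\xi=\xi_N$ and start from

$$R^0=(1,\ 2-\lambda,\ \xi,\ \lambda\xi).$$

We will show that there is an arbitrage from $R^0$ exactly when the machine halts on $N$.

**Interpretation.** In phase $i$, a trader can exchange coin $x_i$ for the coins in $y_i$ at par, as long as $G_i$ remains zero at the checked reserves. The largest such trade leaves $y_i=\lambda F(y_j)$, which performs one step of the machine. The new reserves, with the fee included, then allow the same kind of trade in phase $j$. The term $\rho_i$ offers a small discount when the machine has halted. The term $\sigma_i$ ensures that an undersized trade leaves a trace in all later phases, which forfeits the discount.

**The linear pieces.** Expanding the maxima in (4) gives three kinds of vectors $p$ in each phase $i$.

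| Kind | Comes from a linear piece of | Entry on $x_i$ | Entries on $y_i$ |
|---|---|---|---|
| open | $\beta(y_j)$ | $1/\gamma$ | $1$ |
| closed | $\beta(y_j)-\sigma_i$, or $(\beta+\lambda F_k)(y_j)-(y_i)_k-\lambda\sigma_i/6$ | $1/\gamma-\tau$ or $1/\gamma-\tau\lambda/6$ | $1$ or $1+\tau$ |
| prize | $\beta(y_j)+\theta\rho_i$ | $1/\gamma$ | $1-\tau\theta\lambda$ |

The entries on $x_j$ and $y_j$ are within $\tau K\le\delta/4$ of $\nu$. Since $\nu-1\ge\delta/2$ and $\gamma\nu=1-\delta/2$, each such entry $a$ has $a-1\ge\delta/4$ and $1-\gamma a\ge\delta/4$. So $\psi$ is polyhedral, and we can read off three facts.

1. Open and closed vectors are safe for $\mathbf 1$, and do not depend on $\eta$ or $\theta$.
2. For a closed vector, every entry of $\mathbf 1-\gamma p$ is positive. For an open vector of phase $i$, the vector $\mathbf 1-\gamma p$ vanishes only on $x_i$, and $p-\mathbf 1$ vanishes only on $y_i$.
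3. Every vector is safe for the prices $\hat c$ equal to $1$ on $x_1,x_2$ and to $1-\tau\theta\lambda$ on $y_1,y_2$. (This uses $\tau\theta\lambda\le\delta/4$.)

### 3.3 If the machine halts

We say $R$ is *ready* in phase $i$, with state $\zeta\in\Sigma$ and scale $B>0$, if

$$x_1+Y_1=x_2+Y_2,\qquad y_j=B\zeta,\qquad y_i\in(B/\lambda)\Sigma .$$

The reserves $R^0$ are ready in phase 1, with state $\xi$ and scale $\lambda$.

**One step.** At ready reserves, $y_i\ge B\mathbf 1\ge\lambda F(y_j)$. Consider the trade that withdraws $y_i-\lambda F(y_j)$ from $y_i$ and tenders the same total amount, $(1/\lambda-\lambda)B$, of $x_i$. It has zero loss. Its new reserves are ready in phase $j$, with state $F(\zeta)$ and scale $\lambda B$.

To check feasibility, note that $x_j-x_i$ equals $(1/\lambda-1)B$ at $R$ and $(\delta/\lambda+\gamma\lambda-1)B$ at $\tilde R$. Both are at least $3B$, so at both points,

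$$\ell_j-\ell_i=\frac{\delta}{2\gamma}(x_j-x_i+Y_i-Y_j)\ge\delta B .$$

At both points, $(x_1-x_2,y_1,y_2)$ has $\ell_1$ norm at most $2B/\lambda$, which gives $\tau|H_j-H_i|\le\delta B/2$. So phase $i$ alone attains the minimum in (4) at $R$ and at $\tilde R$.

Next, $\sigma_i(R)=\gamma(1/\lambda-\lambda)B>0$ and $\sigma_i(\tilde R)=0$, so $G_i$ vanishes at both points. The values of $\ell_i$ and $y_j$ agree at the two points, and

$$\rho_i(\tilde R)\le\rho_i(R)=\eta B\,h^T\zeta .$$

If $h^T\zeta\le0$, we conclude that $\psi(\tilde R)=\psi(R)$, and the trade is feasible.

**The last trade.** If the machine halts, repeating this step brings us, with no loss, to ready reserves with $h^T\zeta>0$. There $\theta\rho_i>0=G_i$, so $\psi=\ell_i-\tau(\beta(y_j)+\theta\rho_i)$ in a neighborhood. For small $s>0$, withdraw $s$ units of any coin in $y_i$ and tender $(1-\tau\theta\lambda)s$ units of $x_i$. This has $\psi(\tilde R)=\psi(R)$ and earns $\tau\theta\lambda s>0$.

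### 3.4 If the machine does not halt

Take any finite sequence of feasible trades from $R^0$. If no prize vector is active at any of the reserves it visits, every loss is nonnegative by fact 1, and there is no profit.

Otherwise, let $R^\star$ be the first reserves at which a prize vector is active. All earlier trades have nonnegative loss. Let $E=\mathbf 1^T(R^\star-R^0)\ge0$ be their total loss.

**The cost of a false halt.** *There is a choice of $\eta$, and a constant $C_0\ge1$ independent of $\theta$, $N$, and the trades, such that whenever the machine does not halt on $N$,*

$$Y_1^\star+Y_2^\star\le C_0E.\tag{5}$$

In other words, a trader who reaches the discount has already lost a fixed fraction of the value of all coins to which it could apply. We prove this in §A.2.

Fix $\theta\le1/C_0$. By fact 3, no trade lowers $\hat c^TR$. Therefore

$$\mathbf 1^TR^{\rm end}\ \ge\ \hat c^TR^{\rm end}\ \ge\ \hat c^TR^\star\ =\ \mathbf 1^TR^0+E-\tau\theta\lambda(Y_1^\star+Y_2^\star)\ \ge\ \mathbf 1^TR^0 .$$

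There is no arbitrage, which proves the main result.

## 4 Hardness of approximation

The arbitrage constructed in §3 has a profit that is exponentially small in the running time of the machine. With more coins, the difficulty already appears with two trades and a profit proportional to the whole pool.

**Result.** *There is an absolute constant $\kappa>0$ with the following property. For every fixed rational $\gamma\in(0,1)$, given a formula for a polyhedral $\psi$ on any number of coins, and rational reserves $R$, it is NP-hard to distinguish these cases at $c=\mathbf 1$:*

- *no sequence of trades, of any length, is profitable;*
- *two trades earn at least $\kappa\,\delta\,c^TR$.*

For the formulas we use, $\pi_1$ is the value of a linear program of polynomial size. By (3), it approximates $\pi$ within $\delta c^TR$. Unless P = NP, no polynomial-time algorithm achieves error $\kappa\delta c^TR/3$.

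**The reduction.** We use the hardness of approximating maximum cut [13, 14] in the following form. There is a rational $\alpha\in(0,1)$ such that, given a graph with $M$ edges and no isolated vertices, and a rational $b\in[\alpha M,M]$, it is NP-hard to distinguish a maximum cut of at most $b-\alpha M$ from one of at least $b+\alpha M$.

The coins are $x$, $w$, and one coin $y_v$ for each vertex $v$. Let $d_v$ be the degree of $v$, let $Y=\mathbf 1^Ty$, and define

$$\operatorname{cut}(y)=\sum_{\text{edges }uv}\left|\frac{y_u}{d_u}-\frac{y_v}{d_v}\right|,\qquad \rho=\operatorname{cut}(y)+x+Y-(3+b/M)w .$$

The function $\operatorname{cut}$ is convex, and its linear pieces have coefficients in $[-1,1]$. Its maximum on the box $0\le y\le d$ is attained at a vertex, and so equals the maximum cut. With $\mu=\alpha/100$ and $\nu$ as before, the trading function is

$$\psi=x/\gamma+\nu w+Y-\mu\rho^+,$$

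which is polyhedral. The initial reserves are $x=w=M$ and $y=d$. They have total value $4M$ and $\rho=-b$.

**A large cut.** Suppose a vertex set $U$ cuts $M_U\ge b+\alpha M$ edges, and let $s=(b+\alpha\delta M)/M_U\le1$. The total degrees $d(U)$ and $d(U^c)$ are both at least $M_U$.

First, withdraw $sd_v$ of $y_v$ for each $v\in U$, and tender $sd(U)$ of $x$. This has zero loss, and the linear part of $\psi$ is unchanged at the checked reserves. We have $\rho(R')=sM_U-b=\alpha\delta M$, while

$$\rho(\tilde R)=\alpha\delta M-\delta sd(U)\le\delta(\alpha M-b)\le0,$$

so the trade is feasible.

Second, withdraw $sd_v$ of $y_v$ for each $v\notin U$, and tender $sd(U^c)-\mu\alpha\delta M\ge0$ of $x$. At the checked reserves, $\operatorname{cut}(y)=0$ and $x+Y\le3M$, so $\rho\le0$. The linear part of $\psi$ and the term $\mu\rho^+$ both fall by $\mu\alpha\delta M$, so this trade is feasible too. The profit is $\mu\alpha\delta M$, which gives the second case with $\kappa=\alpha^2/400$.

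**No large cut.** Now suppose every cut has at most $b-\alpha M$ edges. For a feasible trade, let

$$V=\Lambda_x+\Delta_w+\Lambda_w+\mathbf 1^T\Delta_y .$$

Apply (1) with $p$ equal to the coefficients of the linear part of $\psi$. Feasibility gives

$$\mathbf 1^T(R'-R)\ge\delta V/2+\mu\big(\rho^+(\tilde R)-\rho^+(R)\big).\tag{6}$$

Since $R'=\tilde R+\delta\Delta$ and $\Delta_x=x'-x+\Lambda_x$, we also have

$$\rho^+(R')-\rho^+(\tilde R)\le\delta(\Delta_x+2\cdot\mathbf 1^T\Delta_y)\le\delta(x'-x)+2\delta V .$$

So each trade raises the quantity $W=\mathbf 1^TR-\mu\rho^+(R)+\mu\delta x$ by at least $(1/2-2\mu)\delta V\ge\delta V/4$.

Assume that some sequence is profitable. Then $W$ starts at no less than $4M$ and ends at no more than $4M+4\mu\delta M$, so the values of $V$ sum to at most $16\mu M$. In particular, $y$ stays within $\ell_1$ distance $16\mu M$ of the box. All reserves along the sequence therefore satisfy

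$$\operatorname{cut}(y)\le b-\alpha M+16\mu M,\qquad w\ge M-16\mu M,\qquad \mathbf 1^TR\le4M+4\mu M+\mu\rho^+ .$$

Substituting into $\rho=\operatorname{cut}(y)+\mathbf 1^TR-(4+b/M)w$, and using $b\le M$, gives

$$\rho\le-\alpha M+100\mu M+\mu\rho^+=\mu\rho^+ .$$

Since $\mu<1$, we get $\rho^+=0$ at all of these reserves. But then (6) says that every trade has nonnegative loss, a contradiction.

## 5 Extensions and future work

### 5.1 Where the fee is kept

Suppose the fee is paid into a separate account, so that the new reserves are $\tilde R$. The sum of any feasible sequence of trades is then itself a feasible trade with the same payoff, and $\pi=\pi_1$. Both hardness results are therefore caused by reinvesting the fee. A designer who allows general concave trading functions can keep the arbitrage problem convex by setting fees aside.

### 5.2 Smaller and smoother CFMMs

We do not know the least number of coins for which the problem is undecidable. We also do not know whether it remains so for strictly concave semialgebraic trading functions, or when only two-coin swaps are allowed. Finally, our results leave open whether, for polyhedral $\psi$, the value $\pi$ can be computed to any prescribed accuracy given unlimited time.

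## 6 Conclusion

Convexity of the trading set makes one trade easy to optimize, and path deficiency makes one trade enough. Without path deficiency, a concave, homogeneous, strictly increasing CFMM with an ordinary fee can carry out arbitrary computation. In the worst case, the usual single-trade convex problem then gives, up to a constant factor in the error, the best estimate of arbitrage profit available in polynomial time, unless P = NP.

## A Deferred proofs

### A.1 Construction of the map

This is a standard simulation, in the style of [11, 12]. A two-counter machine has states $0,\dots,q$, with $0$ the halting state. Each other state either increments a counter, or branches on whether a counter is zero and decrements it if not. Minsky [15, Ch. 14] showed that there is one such machine for which it is undecidable, given $N$, whether it halts from state 1 with counters $(N,0)$.

**A map of the plane.** Encode state $s$ and counters $(a,b)$ by the point

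$$(2s+2^{-a},\ 2^{-b})\in Q=[0,2q+1]\times[0,1].$$

Consider the rectangles $D=(2s+I)\times J$, where $1\le s\le q$ and each of $I,J$ is $[0,1/2]$ or $\{1\}$. They are compact and pairwise disjoint. On the codes in $D$, one step of the machine agrees with a rational affine map $f_D$, because changing a counter halves or doubles its code.

Define each coordinate of $f:\mathbf R^2\to Q$ by truncating

$$\min_D\big(f_D(u)_k+A\operatorname{dist}_\infty(u,D)\big)$$

to the corresponding side of $Q$. For a large enough integer $A$, the minimum equals $f_D(u)_k$ whenever $u\in D$. So $f$ is continuous and piecewise affine, and sends the code of each configuration with $s\ge1$ to the code of its successor. The affine function $3-2u_1$ is at least $1$ on codes with $s=0$ and at most $-1$ on all other codes.

**Homogenization.** Identify $\mathbf R^2$ with the plane $\mathbf 1^Tv=1$ by a rational affine bijection taking $Q$ into $\Sigma$. Set $F(v)=(\mathbf 1^Tv)f(v/\mathbf 1^Tv)$ and $F(0)=0$. Let $h^Tv$ be the linear function equal to $3-2u_1$ on this plane, and let $\xi_N$ be the code of the initial configuration.

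**Convexification.** Finitely many rational planes $g^Tv=0$ divide $\mathbf R^3_+$ into cones on which $F$ is linear. By continuity, the gradient of $F_k$ jumps by a multiple of $g$ between two cones adjacent along such a plane. Take $\beta(v)=A'\sum_g|g^Tv|$, with the integer $A'$ exceeding all of these multiples in absolute value. Along any segment that crosses the planes one at a time, the slope of $\beta+F_k$ is nondecreasing. Such segments are dense, so $\beta+F_k$ is convex by continuity.

### A.2 The cost of a false halt

We prove (5). Here $O(z)$ denotes a scalar or vector of norm at most a constant times $z$. These constants depend only on $\gamma,F,h,\beta,\lambda,\tau$. In particular, they do not depend on $\eta$, $\theta$, $N$, or the number of trades.

**Single trades.** For each trade before $R^\star$, choose a vector active at its starting reserves. Call the trade open or closed, and give it a phase, according to that vector. If the trade has loss $\varepsilon$, then (2) and fact 2 give the following.

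- A closed trade has $\Delta=O(\varepsilon)$. It also has $\Lambda=O(\varepsilon)$, since $\mathbf 1^T\Lambda\le\mathbf 1^T\Delta$.
- In an open trade of phase $i$, the entries of $\Delta$ outside $x_i$ and the entries of $\Lambda$ outside $y_i$ are $O(\varepsilon)$.

An open vector of phase $i$ satisfies $p^T\tilde R\ge\ell_i(\tilde R)-\tau\beta(\tilde y_j)\ge\psi(\tilde R)+\tau G_i(\tilde R)$. So (2) also gives, for an open trade,

$$G_i(\tilde R)\le\varepsilon/\tau.\tag{7}$$

Every trade changes each of $x_1+Y_1$ and $x_2+Y_2$ by $O(\varepsilon)$. (For an open trade of phase $i$, this is immediate for $x_j+Y_j$, and the two changes add up to $\varepsilon$.) These quantities start out equal, and the losses sum to $E$. So all reserves up to $R^\star$ satisfy

$$x_j-x_i=Y_i-Y_j+O(E).\tag{8}$$

Summing in the same way, $Y_i$ increases by at most $O(E)$ over any stretch of trades. Over a stretch with no open trade of phase $i$, the vector $y_i$ changes by $O(E)$.

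**Runs.** List the phases of the open trades in order, and append the phase of a prize vector active at $R^\star$. Cut this list into maximal runs of equal phase, numbered $1,\dots,m+1$, where $m\ge0$.

For $1\le t\le m$, if run $t$ has phase $i$, let $v_t$ be the value of $y_i$ just after its last trade. If run 1 has phase $i$, let $v_{-1}$ and $v_0$ be the initial values of $y_i$ and $y_j$. Define

$$s_t=\mathbf 1^Tv_t,\qquad e_t=s_t-\lambda s_{t-1}.$$

The pair $(v_{-1},v_0)$ is either $(\xi,\lambda\xi)$ or $(\lambda\xi,\xi)$. In both cases, $v_0=s_0\xi$ and $e_0\ge0$.

Since the runs alternate in phase, at the start of any trade in run $t$, of phase $i$, we have

$$y_j=v_{t-1}+O(E),\qquad Y_i\le s_{t-2}+O(E).\tag{9}$$

The same holds at $R^\star$, with $t=m+1$.

**The last trade of a run.** Let $1\le t\le m$, and let the last trade of run $t$ go from $R$ to $R'$. Since $\tilde R=R'-\delta\Delta$, its checked reserves have

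$$\tilde y_i=v_t+O(E),\qquad\tilde y_j=v_{t-1}+O(E).$$

We can also write $\tilde R=\delta R+\gamma R'-\delta\Lambda$, and $\Lambda$ is $O(E)$ on $x_1,x_2$. Applying (8) at $R$ and $R'$, and then (9), gives

$$\tilde x_j-\tilde x_i\le\delta s_{t-2}+\gamma s_t-s_{t-1}+O(E).$$

It follows that

$$\sigma_i(\tilde R)\le u_t+O(E),\qquad\text{where }u_t=\gamma e_t-(\delta/\lambda)e_{t-1}.$$

Let $r_t=v_t-\lambda F(v_{t-1})$ be the error in step $t$ of the simulation, so that $\mathbf 1^Tr_t=e_t$. By (7) and the definition of $G_i$, there is a constant $C$, with the same dependence as those in $O(\cdot)$, such that

$$u_t\ge-CE,\qquad r_t\ge-(\lambda u_t/6+CE)\mathbf 1.\tag{10}$$

**Bounding the errors.** Summing the three entries of the second inequality in (10) gives

$$(1+\gamma\lambda/2)\,e_t\ge(\delta/2)\,e_{t-1}-3CE .$$

Since $e_0\ge0$, induction forward in $t$ shows that

$$e_t\ge-6CE,\qquad 0\le t\le m.\tag{11}$$

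The first inequality in (10), with $\lambda\le\delta/4$, gives $e_{t-1}\le(e_t^++CE)/4$. Induction backward from $t=m$ then shows that $e_t\le e_m^++CE$ for $0\le t\le m$.

Let $Z=E+e_m^+$. We have shown that every $e_t$, and hence every $u_t$, is $O(Z)$. By (10), the entries of $r_t$ are bounded below by $-O(Z)$. They sum to $e_t$, so $r_t=O(Z)$. Because $\lambda F$ is homogeneous and $\frac12$-Lipschitz,

$$\|v_m-s_0\lambda^mF^m(\xi)\|_1\le\sum_{t=1}^m2^{t-m}\|r_t\|_1=O(Z).$$

The machine does not halt, so $(\mathbf 1+h)^TF^m(\xi)\le0$. There is therefore a constant $C_1$, again with the same dependence, such that

$$s_m+h^Tv_m\le C_1(E+e_m^+).\tag{12}$$

**Using the prize.** At $R^\star$, the value of the active prize vector is at most that of the open vector with the same phase $i$ and the same piece of $\beta$. This means that $\rho_i(R^\star)\ge0$, so (9) gives

$$e_m\le\eta h^Tv_m+O(E).$$

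From this and (11), we obtain

$$h^Tv_m\ge-O(E)/\eta,\qquad e_m^+\le\eta\|h\|_\infty s_m+O(E).$$

Now fix a rational $\eta\in(0,1]$ with $C_1\eta\|h\|_\infty\le1/2$. Substituting both bounds into (12) gives $s_m\le s_m/2+O(E)/\eta$, so $s_m=O(E)/\eta$. By (11), we also have $\lambda s_{m-1}=s_m-e_m\le s_m+6CE$. Finally, (9) at $R^\star$ gives

$$Y_1^\star+Y_2^\star\le s_m+s_{m-1}+O(E)=O(E)/\eta .$$

Neither $\eta$ nor the implied constant depends on $\theta$, $N$, or the trades, which proves (5).

## References

[1] G. Angeris and T. Chitra. Improved price oracles: Constant function market makers. arXiv:2003.10001, 2020.

[2] G. Angeris, H.-T. Kao, R. Chiang, C. Noyes, and T. Chitra. An analysis of Uniswap markets. arXiv:1911.03380, 2019.

[3] M. Dessalvi, M. Bartoletti, and A. Lluch-Lafuente. A formal approach to AMM fee mechanisms with Lean 4. arXiv:2602.00101, 2026.

[4] G. Angeris, A. Agrawal, A. Evans, T. Chitra, and S. Boyd. Constant function market makers: Multi-asset trades via convex optimization. arXiv:2107.12484, 2021.

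[5] G. Angeris, T. Chitra, T. Diamandis, A. Evans, and K. Kulkarni. The geometry of constant function market makers. arXiv:2308.08066, 2023.

[6] M. Bichuch and Z. Feinstein. Axioms for automated market makers: A mathematical framework in FinTech and decentralized finance. arXiv:2210.01227, 2022.

[7] A. Voronin, R. Vlasov, V. Gorgadze, A. Seoev, and Y. Yanovich. Characterizing path-independent fees: A route to zero impermanent loss in CPMMs. arXiv:2604.28017, 2026.

[8] R. Lee. All AMMs are CFMMs. All DeFi markets have invariants. A DeFi market is arbitrage-free if and only if it has an increasing invariant. arXiv:2310.09782, 2023.

[9] Y. Li, M. Zhang, J. Li, E. Chen, X. Chen, and X. Deng. MEV makes everyone happy under greedy sequencing rule. arXiv:2309.12640, 2023.

[10] Y. Chen, L. Fortnow, N. Lambert, D. Pennock, and J. Wortman. Complexity of combinatorial market makers. In *ACM Conference on Electronic Commerce*, 2008.

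[11] C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64:2354–2357, 1990.

[12] P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132:113–128, 1994.

[13] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43:425–440, 1991.

[14] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45:501–555, 1998.

[15] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
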